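\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\curlS}{\operatorname{curl}_\Gamma}
\newcommand{\Hcurl}{H(\curl;\Omega)}
\newcommand{\Hzcurl}{H_0(\curl;\Omega)}
\newcommand{\N}{\mathcal N}

\begin{document}

\title[Convergence for boundary control of eddy current equations]
{A Short Convergence Proof for Boundary Control of Time-Harmonic
Eddy Current Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antil and D\'iaz introduced a N\'ed\'elec discretization of a quadratic
boundary control problem for the time-harmonic eddy current equations, in
which both the control and its surface curl are penalized. We give a short
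proof of their convergence theorem: the discrete optimal controls are bounded
and converge strongly in $H(\curlS;\Gamma)$. The setting is a Lipschitz
polyhedron, bounded and uniformly positive definite symmetric coefficients,
shape regular meshes, and elements of any fixed order. The proof splits each
control into the tangential part of an $H^1(\Gamma)$ field and a surface
gradient. This splitting yields the well-posedness of the state equation, the
density of smooth controls, and the stability of the discrete solution
operator. No optimality condition or adjoint equation is needed, and no
extension theorem for edge elements is quoted.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Antil and D\'iaz \cite{AD} studied the control of a time-harmonic
electromagnetic field through its tangential trace on a polyhedral boundary.
Their convergence theorem \cite[Thm.~4.6]{AD} states that the discrete optimal
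controls are uniformly bounded, and that a subsequence converges to the
optimal control in the norm of $H(\curlS;\Gamma)$.

The proof in \cite{AD}, which is the only one known to us, passes to the limit
in the optimality system. It uses derivatives of the cost on complex spaces,
continuous and discrete adjoints, a compact embedding into a trace space of
negative order, and a density property of the discrete controls. Its deepest
input is the discrete extension theorem of Ainsworth, Guzm\'an and Sayas
\cite[Thm.~2.3]{AGS}. That theorem rests in turn on localized $H^{3/2+s}$
regularity for the Neumann problem on polyhedra, an inverse inequality in
$H^{-1/2}(\Gamma)$, and smoothed commuting projections. Earlier extension
theorems \cite{AV,HM} require some quasi-uniformity of the mesh. A recent
alternative, due to Ern, Guzm\'an and Potu \cite{EGP}, first constructs
commuting projections that preserve discrete traces.

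The purpose of this article is to prove the convergence theorem without these
tools. We use only textbook facts on Sobolev spaces, the canonical N\'ed\'elec
interpolant, and the scalar Scott--Zhang interpolant.

\subsection{Problem Setup}\label{s:setup}

Throughout, $\Omega\subset\R^3$ is a bounded Lipschitz polyhedron of arbitrary
topology, with boundary $\Gamma$ and outward unit normal $n$. The coefficients
$\mu,\kappa\in L^\infty(\Omega;\R^{3\times3})$ are symmetric and uniformly
positive definite. We fix $\omega\in\R\setminus\{0\}$, $\alpha,\beta>0$, and
$u_d\in L^2(\Omega;\mathbb C^3)$. The problem is
\begin{subequations}\label{eq:ocp}
\begin{equation}
 \min_{u,z}\ \frac12\|u-u_d\|_{L^2(\Omega)}^2
 +\frac\alpha2\|\curlS z\|_{L^2(\Gamma)}^2
 +\frac\beta2\|z\|_{L^2(\Gamma)}^2,
\end{equation}
subject to
\begin{equation}\label{eq:state}
 \curl(\mu^{-1}\curl u)+\mathrm i\omega\kappa u=0\ \text{ in }\Omega,
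 \qquad u\times n=z\times n\ \text{ on }\Gamma .
\end{equation}
As in \cite[Sec.~3]{AD}, a source current is removed before discretization, by
subtracting from $u$ and $u_d$ the field that it generates with zero boundary
data.

The proof is built on the splitting
\[
 z=\psi_T+\nabla_\Gamma\phi,\qquad
 \psi\in H^1(\Gamma)^3,\quad \phi\in H^1(\Gamma),
\]
where $\psi_T:=n\times(\psi\times n)$. Since $\psi$ is not required to be
tangential, the edges and corners of $\Gamma$ cause no trouble, and the
splitting reduces to Poisson's equation on a disc. Moreover, $\psi$ extends to
a field in $W^{1,3}(\Omega)^3$, and on this space the canonical N\'ed\'elec
interpolant is stable. A stable discrete lifting is then given by one formula,
\eqref{eq:lift}. Its bound is in the control norm, so it is weaker than the
bounds of \cite{AGS,EGP}, but it is all that the control problem requires.

It remains to compare the optimal costs. Each cost is a squared Hilbert norm,
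so this comparison both identifies the weak limit and proves strong
convergence. The argument printed in \cite{AD} identifies the weak limit in
$H(\curlS;\Gamma)$ but leaves out this last step.

Several ideas are borrowed. The splitting is a surface version of the regular
decomposition of $\Hcurl$, see \cite{Hi}. Interpolating the splitting of a
discrete field, and bounding its gradient part by the triangle inequality, is a
device used by Hiptmair and Xu \cite{HX}. Lifting the part that carries the
curl first, and the remaining surface gradient by Scott--Zhang interpolation,
follows \cite[Sec.~4]{AGS}, which builds on \cite{HM}. The comparison of costs
is the classical argument for convergence of minimizers, cf.\ Mosco \cite{Mo}.
Our contribution is to carry out the splitting in $H^1(\Gamma)$ and to combine
it with the $W^{1,3}$ extension, which makes each of these steps elementary.

\medskip\noindent
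{\bf Outline:} Section~\ref{s:not} proves the splitting and solves the state
equation. Section~\ref{s:cost} writes the reduced cost as a distance.
Section~\ref{s:disc} constructs the discrete lifting and proves the convergence
result, Theorem~\ref{thm:main}.

\section{Notation and preliminary results}\label{s:not}

All function spaces are complex, and the dot product is bilinear. The norms of
$L^2(G)$, $H^1(G)$ and $\Hcurl$ are $\|\cdot\|_{0,G}$, $\|\cdot\|_{1,G}$ and
$\|\cdot\|_{\curl}$. \emph{Smooth} means the restriction of a $C^\infty$
function or field on $\R^3$. The constants hidden in $\lesssim$ depend only on
$\Omega,\mu,\kappa,\omega,\alpha,\beta$, the polynomial degrees, and the shape
regularity of the meshes.

Cover $\Gamma$ by finitely many open cylinders $U_i$. In suitable Cartesian
coordinates, $\Gamma\cap U_i$ is a Lipschitz graph $X_i(y)=(y,g_i(y))$ over a
disc $D_i$, with $\Omega$ below it. Fix $\chi_i\in C_0^\infty(U_i)$ with
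$\sum_i\chi_i=1$ on $\Gamma$. The space $H^1(\Gamma)$ consists of the functions
$q$ with $q\circ X_i\in H^1(D_i)$ for all $i$. Smooth functions are dense in
it: approximate $q\circ X_i$ by a smooth $q_i$ and form
$\sum_i\chi_i(x)q_i(x_1,x_2)$, each term in its own coordinates.

\medskip\noindent
{\bf Control space.} Let $L^2_t(\Gamma)$ be the space of square integrable
tangential fields. The space $Z:=H(\curlS;\Gamma)$ consists of those
$z\in L^2_t(\Gamma)$ for which some function $\curlS z\in L^2(\Gamma)$
satisfies
\begin{equation}\label{eq:curlS}
 \int_\Gamma q\,\curlS z\,dS=\int_\Gamma z\cdot(\nabla_\Gamma q\times n)\,dS
 \qquad\forall q\in H^1(\Gamma).
\end{equation}
The zero mean condition on $\curlS z$ in \cite{AD} is automatic, by taking
$q=1$. We give $Z$ the Hilbert norm
\[
 \|z\|_Z^2:=\alpha\|\curlS z\|_{0,\Gamma}^2+\beta\|z\|_{0,\Gamma}^2,
\]
which is equivalent to the norm $\|z\|_{0,\Gamma}+\|\curlS z\|_{0,\Gamma}$ used
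in \cite{AD}.

\subsection{Traces and a splitting of the controls}

For $v\in\Hcurl$ and $z\in L^2_t(\Gamma)$, we write the boundary condition
$v\times n=z\times n$ as $\gamma_Tv=z$. It means that
\begin{equation}\label{eq:green}
 \int_\Omega(\curl v\cdot w-v\cdot\curl w)\,dx
 =\int_\Gamma(n\times z)\cdot w\,dS\qquad\text{for all smooth }w.
\end{equation}
We recall the following facts, see \cite[Ch.~3]{Monk} and \cite{BC}. If
$v\in H^1(\Omega)^3$, then $\gamma_Tv=(v|_\Gamma)_T$. The fields with
$\gamma_Tv=0$ form $\Hzcurl$, the closure of $C_0^\infty(\Omega)^3$. Finally,
\begin{equation}\label{eq:comm}
 \gamma_T\nabla\Phi=\nabla_\Gamma(\Phi|_\Gamma),\qquad
 \curlS\gamma_Tv=n\cdot\curl v,
\end{equation}
for $\Phi\in H^1(\Omega)$ with $\Phi|_\Gamma\in H^1(\Gamma)$, and for
$v\in\Hcurl$ smooth or piecewise polynomial.

Since $\Gamma$ has dimension two, Sobolev's theorem embeds $H^1(\Gamma)$ in
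$W^{2/3,3}(\Gamma)$. The trace map from $W^{1,3}(\Omega)$ onto the latter space
has a bounded right inverse, see \cite[Thms.~1.4.4.1 and 1.5.1.3]{Gr}. Hence
there is a bounded linear operator
\begin{equation}\label{eq:E}
 E:H^1(\Gamma)\to W^{1,3}(\Omega)\subset H^1(\Omega),\qquad (Eq)|_\Gamma=q .
\end{equation}
We apply it to vector fields componentwise.

\begin{lemma}[splitting]\label{lem:split}
Every $z\in Z$ can be written as
\begin{equation}\label{eq:split}
 z=\psi_T+\nabla_\Gamma\phi,\qquad
 \|\psi\|_{1,\Gamma}+\|\phi\|_{1,\Gamma}\lesssim\|z\|_Z,
\end{equation}
with $\psi\in H^1(\Gamma)^3$ and $\phi\in H^1(\Gamma)$. Moreover, the traces
$\gamma_Tv$ of smooth fields $v$ are dense in $Z$.
\end{lemma}

\begin{proof}
Put $T(\psi,\phi):=\psi_T+\nabla_\Gamma\phi$. For smooth arguments,
$T(\psi,\phi)=\gamma_T(\psi+\nabla\phi)$ has surface curl $n\cdot\curl\psi$,
which involves only tangential derivatives of $\psi$. By density, $T$ is
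bounded from $H^1(\Gamma)^3\times H^1(\Gamma)$ to $Z$. It suffices to prove
that $T$ is onto. The bound then follows from the open mapping theorem, and
the last assertion from the density of smooth arguments.

Let $z\in Z$. In a chart $X=X_i$, put $\hat z_l:=(z\circ X)\cdot\partial_lX$
for $l=1,2$, and $\hat q:=q\circ X$. Since
$n\,dS=\partial_1X\times\partial_2X\,dy$, we have
\[
 z\cdot(\nabla_\Gamma q\times n)\,dS
 =(\hat z_1\partial_2\hat q-\hat z_2\partial_1\hat q)\,dy .
\]
Testing \eqref{eq:curlS} with $\hat q\in C_0^\infty(D_i)$ shows that
$f:=\partial_1\hat z_2-\partial_2\hat z_1$ lies in $L^2(D_i)$. Choose
$r\in H^2(D_i)$ with $\Delta r=f$, and set $p:=(-\partial_2r,\partial_1r)$.
The field $\hat z-p$ is curl free on a disc, so $\hat z=p+\nabla s$ with
$s\in H^1(D_i)$.

Define $H^1$ functions on $\Gamma\cap U_i$ by $\psi_i\circ X:=(p_1,p_2,0)$ and
$\phi_i\circ X:=s$. Because $X$ is a graph,
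$(\psi_i\circ X)\cdot\partial_lX=p_l$. The tangential fields $z$ and
$(\psi_i)_T+\nabla_\Gamma\phi_i$ thus have the same products with
$\partial_1X$ and $\partial_2X$, so they agree on $\Gamma\cap U_i$. By the
product rule, $z=T(\psi,\phi)$ for
\[
 \psi:=\sum_i(\chi_i\psi_i-\phi_i\nabla\chi_i),\qquad
 \phi:=\sum_i\chi_i\phi_i. \qedhere
\]
\end{proof}

\subsection{The state equation}

The sesquilinear form
\[
 a(u,w):=\int_\Omega\bigl(\mu^{-1}\curl u\cdot\curl\overline w
 +\mathrm i\omega\,\kappa u\cdot\overline w\bigr)\,dx
\]
is bounded on $\Hcurl$. Taking real and imaginary parts gives
$\|u\|_{\curl}^2\lesssim|a(u,u)|$. By the Lax--Milgram lemma, the conditions
\begin{equation}\label{eq:A}
 Av-v\in\Hzcurl,\qquad a(Av,w)=0\quad\forall w\in\Hzcurl
\end{equation}
define a bounded linear operator $A$ on $\Hcurl$. If $\gamma_Tv=z$, then
$Sz:=Av$ is the unique weak solution of \eqref{eq:state}. For $z\in Z$,
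Lemma~\ref{lem:split} and \eqref{eq:comm} allow the choice
$v=E\psi+\nabla E\phi$. Thus $S:Z\to\Hcurl$ is well defined, linear and
bounded.

\section{Reduced cost functional}\label{s:cost}

Let $Y:=L^2(\Omega)^3\times Z$, with the product Hilbert norm. Problem
\eqref{eq:ocp} amounts to minimizing the continuous functional
\begin{equation}\label{eq:j}
 j(z):=\tfrac12\|(Sz-u_d,z)\|_Y^2,\qquad z\in Z.
\end{equation}
In other words, we seek the point of the closed subspace
$\{(Sz,z):z\in Z\}$ that is nearest to $(u_d,0)$. By the projection theorem,
$j$ has exactly one minimizer $z^\star$.

\section{Discrete Problem}\label{s:disc}

Let $\{\mathcal T_h\}_h$ be a shape regular family of conforming tetrahedral
meshes of $\Omega$, with mesh size $h\to0$. Quasi-uniformity is not assumed.
Write $\mathcal P_l$ for the polynomials of degree at most $l$, with
$\mathcal P_l=\{0\}$ for $l<0$. The N\'ed\'elec spaces are
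\[
 \N_l^h:=\{v\in\Hcurl:\ v|_K\in\mathcal P_l^3+x\times\mathcal P_l^3
 \ \ \forall K\in\mathcal T_h\}.
\]
Fix integers $0\le m\le k$. As in \cite[Sec.~4.2]{AD}, the states lie in
$\N_k^h$, the test functions in $\N_{k0}^h:=\N_k^h\cap\Hzcurl$, and the
controls in $Z^h:=\gamma_T\N_m^h$. By \eqref{eq:comm}, $Z^h\subset Z$. We also
use the space $W^h$ of continuous piecewise $\mathcal P_{m+1}$ functions, which
satisfies $\nabla W^h\subset\N_m^h$.

\subsection{Standard interpolation operators}

Let $\Pi_h$ be the canonical interpolant onto $\N_m^h$, defined by moments on
edges, faces and cells. On a boundary triangle $F$, let $\Pi_F$ be its
two-dimensional counterpart. This is the projection onto $Z^h|_F$ that
preserves the tangential moments against $\mathcal P_m$ on each edge and the
moments against $\mathcal P_{m-1}^2$ on $F$. These are among the moments that
define $\Pi_h$, so
\begin{equation}\label{eq:face}
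 \gamma_T\Pi_hv=\Pi_F\gamma_Tv\quad\text{on }F.
\end{equation}
The usual local estimates \cite[Ch.~16]{EG} give, for $K\in\mathcal T_h$ and
tangential fields $q$ on $F$,
\begin{gather}
 \|\Pi_hv\|_{W^{1,3}(K)}\lesssim\|v\|_{W^{1,3}(K)},\qquad
 \|\Pi_Fq\|_{0,F}\lesssim\|q\|_{1,F},\label{eq:stab}\\
 \|v-\Pi_hv\|_{L^\infty(K)}+\|\curl(v-\Pi_hv)\|_{L^\infty(K)}
 \lesssim h\|v\|_{W^{2,\infty}(K)}.\label{eq:approx}
\end{gather}
We recall why \eqref{eq:stab} holds. Functions in $H^1(F)$ have integrable
traces on edges. So do functions in $W^{1,p}(K)$ with $p>2$, by two
applications of the trace theorem. Hence all moments are bounded on the
reference element. Both interpolants reproduce constants, so scaling and
Poincar\'e's inequality give \eqref{eq:stab}.

We also need the Scott--Zhang interpolant $Q_h:H^1(\Omega)\to W^h$ \cite{SZ}.
It satisfies
\begin{equation}\label{eq:SZ}
 \|Q_h\Phi\|_{1,\Omega}\lesssim\|\Phi\|_{1,\Omega},\qquad
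 (Q_h\Phi)|_\Gamma=\Phi|_\Gamma\ \text{ whenever }\
 \Phi|_\Gamma\in W^h|_\Gamma .
\end{equation}

\subsection{Lifting of discrete boundary conditions}

\begin{lemma}[lifting]\label{lem:lift}
For each $z_h\in Z^h$ there is $v_h\in\N_m^h$ with $\gamma_Tv_h=z_h$ and
$\|v_h\|_{\curl}\lesssim\|z_h\|_Z$.
\end{lemma}

\begin{proof}
Write $z_h=\psi_T+\nabla_\Gamma\phi$ as in \eqref{eq:split}. On a boundary
triangle $F$ the normal is constant, so $\nabla_\Gamma\phi=z_h-\psi_T$ is of
class $H^1$ there, and $\phi|_F\in H^2(F)\subset C(\overline F)$. A function
in $H^1(\Gamma)$ has no jumps across edges. Hence $\phi$ is continuous on
$\Gamma$.

Let $\phi_h\in W^h|_\Gamma$ have the same vertex values as $\phi$, and the same
moments against $\mathcal P_{m-1}$ on edges and $\mathcal P_{m-2}$ on
triangles. For $m=0$ this is the nodal interpolant. Integration by parts on $F$
and on its edges gives $\Pi_F\nabla_\Gamma\phi=\nabla_\Gamma\phi_h$. Applying
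$\Pi_F$ to the splitting, and using \eqref{eq:face}, we get
\begin{equation}\label{eq:dsplit}
 z_h=\Pi_F\psi_T+\nabla_\Gamma\phi_h
    =\gamma_T\Pi_hE\psi+\nabla_\Gamma\phi_h\qquad\text{on every }F.
\end{equation}
The first equality and \eqref{eq:stab} yield
\[
 \|\nabla_\Gamma\phi_h\|_{0,\Gamma}
 \lesssim\|z_h\|_{0,\Gamma}+\|\psi\|_{1,\Gamma}\lesssim\|z_h\|_Z .
\]
Subtract from $\phi_h$ its mean on each component of $\Gamma$. This preserves
\eqref{eq:dsplit}, and Poincar\'e's inequality gives
$\|\phi_h\|_{1,\Gamma}\lesssim\|z_h\|_Z$. Now set
\begin{equation}\label{eq:lift}
 v_h:=\Pi_hE\psi+\nabla Q_hE\phi_h\in\N_m^h .
\end{equation}
Then $\gamma_Tv_h=z_h$ by \eqref{eq:SZ} and \eqref{eq:dsplit}. H\"older's
inequality on $\Omega$, followed by \eqref{eq:stab}, \eqref{eq:SZ} and
\eqref{eq:E}, gives
\[
 \|v_h\|_{\curl}
 \lesssim\Bigl(\sum_K\|\Pi_hE\psi\|_{W^{1,3}(K)}^3\Bigr)^{1/3}
   +\|Q_hE\phi_h\|_{1,\Omega}
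 \lesssim\|\psi\|_{1,\Gamma}+\|\phi_h\|_{1,\Gamma}
 \lesssim\|z_h\|_Z. \qedhere
\]
\end{proof}

\subsection{Discrete states and discrete cost}

Define $A_h$ on $\Hcurl$ by \eqref{eq:A}, with $\N_{k0}^h$ in place of
$\Hzcurl$. The Lax--Milgram lemma bounds these operators uniformly in $h$. For
$z_h\in Z^h$, put $S_hz_h:=A_hv_h$, where $v_h\in\N_k^h$ is any field with
$\gamma_Tv_h=z_h$. This is the unique solution $u_h\in\N_k^h$ of the discrete
state equation
\begin{equation}\label{eq:dstate}
 \gamma_Tu_h=z_h,\qquad a(u_h,w_h)=0\quad\forall w_h\in\N_{k0}^h .
\end{equation}
Choosing $v_h$ from Lemma~\ref{lem:lift}, we obtain
\begin{equation}\label{eq:Sh}
 \|S_hz_h\|_{\curl}\lesssim\|z_h\|_Z .
\end{equation}
As in Section~\ref{s:cost}, the discrete cost
$j_h(z_h):=\frac12\|(S_hz_h-u_d,z_h)\|_Y^2$ has exactly one minimizer
$z_h^\star\in Z^h$.

\begin{lemma}[smooth controls]\label{lem:smooth}
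Let $v$ be smooth, $z:=\gamma_Tv$ and $z_h:=\gamma_T\Pi_hv$. Then $z_h\to z$ in
$Z$ and $S_hz_h\to Sz$ in $\Hcurl$. In particular, $j_h(z_h)\to j(z)$.
\end{lemma}

\begin{proof}
Estimate \eqref{eq:approx} holds up to the boundary of each element. Hence
$\Pi_hv\to v$ in $\Hcurl$ and, by \eqref{eq:comm}, $z_h\to z$ in $Z$. Next,
$v-A_hv$ is the Galerkin approximation in $\N_{k0}^h$ of $v-Av\in\Hzcurl$. By
C\'ea's lemma,
\[
 \|S_hz_h-Sz\|_{\curl}=\|A_h\Pi_hv-Av\|_{\curl}
 \lesssim\|\Pi_hv-v\|_{\curl}+\operatorname{dist}(v-Av,\N_{k0}^h).
\]
The distance tends to zero, because the fields $w\in C_0^\infty(\Omega)^3$ are
dense in $\Hzcurl$ and satisfy $\Pi_hw\in\N_{k0}^h$ and $\Pi_hw\to w$.
\end{proof}

\subsection{Convergence of the discrete optimal controls}

\begin{theorem}[{cf.\ \cite[Thm.~4.6]{AD}}]\label{thm:main}
Let the data be as in Section~\ref{s:setup}, let $\{\mathcal T_h\}_h$ be shape
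regular, and fix $0\le m\le k$. Then
\begin{enumerate}
 \item $\|z_h^\star\|_Z\le\|u_d\|_{0,\Omega}$ for every $h$;
 \item $\|z_h^\star-z^\star\|_Z\to0$ as $h\to0$, along the whole family.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from $j_h(z_h^\star)\le j_h(0)=\frac12\|u_d\|_{0,\Omega}^2$.

For smooth $v$, Lemma~\ref{lem:smooth} gives
$j_h(z_h^\star)\le j_h(\gamma_T\Pi_hv)\to j(\gamma_Tv)$. The traces
$\gamma_Tv$ are dense in $Z$ by Lemma~\ref{lem:split}, and $j$ is continuous.
Therefore
\begin{equation}\label{eq:limsup}
 \limsup_{h\to0}j_h(z_h^\star)\le j(z^\star).
\end{equation}

Put $u_h:=S_hz_h^\star$. By (1) and \eqref{eq:Sh}, every sequence $h\to0$ has a
subsequence along which $z_h^\star\rightharpoonup z$ in $Z$ and
$u_h\rightharpoonup u$ in $\Hcurl$. Identity \eqref{eq:green} passes to weak
limits, so $\gamma_Tu=z$. For $w\in C_0^\infty(\Omega)^3$, \eqref{eq:dstate}
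gives $a(u,w)=\lim a(u_h,\Pi_hw)=0$. Hence $u=Sz$, and
\begin{equation}\label{eq:weak}
 (S_hz_h^\star-u_d,z_h^\star)\rightharpoonup(Sz-u_d,z)\quad\text{in }Y.
\end{equation}
By weak lower semicontinuity of the norm and \eqref{eq:limsup},
\[
 j(z^\star)\le j(z)\le\liminf j_h(z_h^\star)\le\limsup j_h(z_h^\star)
 \le j(z^\star).
\]
Thus $z=z^\star$ by uniqueness of the minimizer, and the norms in
\eqref{eq:weak} converge to the norm of the limit. Since $Y$ is a Hilbert
space, the convergence in \eqref{eq:weak} is strong. Every sequence $h\to0$
therefore has a subsequence along which $z_h^\star\to z^\star$ in $Z$, which
proves (2).
\end{proof}

\begin{remark}
The optimal states converge in $\Hcurl$ as well. With $z$ and $z_h$ as in
Lemma~\ref{lem:smooth}, \eqref{eq:Sh} gives
\[
 \|S_hz_h^\star-Sz^\star\|_{\curl}\lesssim
 \|z_h^\star-z_h\|_Z+\|S_hz_h-Sz\|_{\curl}+\|z-z^\star\|_Z .
\]
The right-hand side tends to $2\|z-z^\star\|_Z$, which can be made arbitrarily
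small by Lemma~\ref{lem:split}.
\end{remark}

\begin{remark}
Like \cite[Thm.~4.6]{AD}, Theorem~\ref{thm:main} assumes $\beta>0$. The variant
with $\beta=0$ in \cite[Sec.~4.6]{AD} is posed on a different control space and
is not considered here.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGS}
M.~Ainsworth, J.~Guzm\'an, and F.-J.~Sayas.
Discrete extension operators for mixed finite element spaces on locally
refined meshes. \emph{Math. Comp.}, 85:2639--2650, 2016.

\bibitem{AV}
A.~Alonso and A.~Valli.
An optimal domain decomposition preconditioner for low-frequency time-harmonic
Maxwell equations. \emph{Math. Comp.}, 68:607--631, 1999.

\bibitem{AD}
H.~Antil and H.~D\'iaz.
Boundary control of time-harmonic eddy current equations.
arXiv:2209.15129, 2022.

\bibitem{BC}
A.~Buffa and P.~Ciarlet, Jr.
On traces for functional spaces related to Maxwell's equations, I and II.
\emph{Math. Methods Appl. Sci.}, 24:9--30 and 31--48, 2001.

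\bibitem{EG}
A.~Ern and J.-L.~Guermond.
\emph{Finite Elements I: Approximation and Interpolation}. Springer, 2021.

\bibitem{EGP}
A.~Ern, J.~Guzm\'an, and P.~Potu.
Bounded, commuting, discrete-trace preserving projections.
arXiv:2604.28103, 2026.

\bibitem{Gr}
P.~Grisvard.
\emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{Hi}
R.~Hiptmair.
Finite elements in computational electromagnetism.
\emph{Acta Numer.}, 11:237--339, 2002.

\bibitem{HM}
R.~Hiptmair and S.~Mao.
Stable multilevel splittings of boundary edge element spaces.
\emph{BIT}, 52:661--685, 2012.

\bibitem{HX}
R.~Hiptmair and J.~Xu.
Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and
$H(\mathrm{div})$ spaces. \emph{SIAM J. Numer. Anal.}, 45:2483--2509, 2007.

\bibitem{Monk}
P.~Monk.
\emph{Finite Element Methods for Maxwell's Equations}.
Oxford University Press, 2003.

\bibitem{Mo}
U.~Mosco.
Convergence of convex sets and of solutions of variational inequalities.
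\emph{Adv. Math.}, 3:510--585, 1969.

\bibitem{SZ}
L.~R.~Scott and S.~Zhang.
Finite element interpolation of nonsmooth functions satisfying boundary
conditions. \emph{Math. Comp.}, 54:483--493, 1990.

\end{thebibliography}

\end{document}
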